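# Markov Equivalence in Sparse Cyclic Directed Graphs: Linear Time at Degree Three, Conditional Lower Bounds at Degree Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Mooij (2023) decide whether two cyclic directed graphs have the same *d*-separations by computing a cyclic partial ancestral graph (CPAG) for each. For $N$ nodes and bounded degree this takes $O(N^2)$ time, whereas linear time suffices for acyclic graphs. We study how much of this gap can be closed.

Under the $k$-Orthogonal Vectors hypotheses, computing their CPAG takes $N^{2-o(1)}$ time already at maximum degree three. Yet at that degree we decide equivalence itself in $O(N)$ time. From degree four onwards, deciding equivalence is exactly as hard as comparing two transitive closures, even if one of the graphs is acyclic. It then requires $N^{9/8-o(1)}$ time under the Orthogonal Vectors hypothesis, $N^{3/2-o(1)}$ under its $\forall\forall\exists$ variant, and $N^{2-o(1)}$ under an extension of that variant to more lists.

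## 1 Introduction

Conditional independences identify a causal graph only up to Markov equivalence. A method that searches among graphs therefore needs to recognise equivalent candidates quickly, especially among large graphs in which each variable has few direct causes and effects.

For directed acyclic graphs (DAGs) it is enough to compare adjacencies and *v*-structures (Verma and Pearl, 1990), which takes linear time at bounded degree. Fast tests also exist for acyclic models with latent variables (Hu and Evans, 2020; Claassen and Bucur, 2022).

With feedback, equivalence is no longer a local property. Richardson (1996, 1997) characterized it by the Cyclic Equivalence Theorem (CET) and obtained an $O(N^7)$ procedure. Claassen and Mooij (2023) recast the CET in ancestral terms. Their Graph-to-CPAG algorithm takes $O(N^5)$ time in general and $O(N^2)$ at bounded degree. For bounded degree we know of no faster published test, and of no superlinear lower bound.

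In this article we ask whether the quadratic cost is necessary. The answer depends on the degree, and on whether one wants the CPAG or only the verdict. The hypotheses in the table are stated in section 2.3.

| Task, at fixed maximum degree $d$ | Upper bound | Lower bound | Hypothesis |
|---|---|---|---|
| Equivalence, $d\le3$ | $O(N)$, new | | |
| CPAG, $d\ge3$ | $O(N^2)$ | $N^{2-o(1)}$ | $k$-OV for all $k$ |
| Equivalence, $d\ge4$ | $O(N^2)$ | $N^{9/8-o(1)}$ | OV |
| | | $N^{3/2-o(1)}$ | $\forall\forall\exists$-OV |
| | | $N^{2-o(1)}$ | alternating OV of all orders |

Under these hypotheses, Graph-to-CPAG has the best possible exponent for the object it computes, but at degree three that object is far more expensive than the question it answers. The OV hypothesis alone makes three the largest degree with a near-linear equivalence test.

The lower bounds pass through reachability. The closest earlier results concern counting reachable nodes (Borassi, 2016) and detecting short cycles in sparse graphs (Lincoln et al., 2018). The latter amounts to asking whether *some* listed pair of nodes is connected. Markov equivalence asks whether *all* listed pairs are, and hardness of the first question does not automatically carry over to the second.

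Our constructions use three known devices.

- Convexity forces a walk to be straight. This goes back to Behrend (1946), and was used for unique paths by Hesse (2003) and for consistency checks by Abboud et al. (2019).
- Coordinates take turns to move while sharing one sum of squares, as in Lu et al. (2022).
- A polynomial is read off from its values along a line (Beaver and Feigenbaum, 1990).

Section 2 fixes terminology, and section 3 gives an equivalence criterion that looks at both graphs together. Section 4 derives the linear-time test and shows what changes at degree four. Section 5 contains the lower bounds. All proofs are in the supplement.

## 2 Cyclic Directed Graphs

### 2.1 Graph notations and terminology

Graphs are directed, have no self-loops, and are given by adjacency lists. The *degree* of a node is its number of incoming plus outgoing arcs, so a two-cycle contributes two. The degree of a graph is the maximum over its nodes.

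We write $pa$, $an$ and $de$ for parents, ancestors and descendants. Every node is its own ancestor and descendant. A set $\mathbf W$ is *ancestral* if $an(\mathbf W)=\mathbf W$. The strongly connected component (SCC) of $X$ is $SCC(X)$. The *outside parents* of an SCC $\mathbf S$ are $P(\mathbf S)=pa(\mathbf S)\setminus\mathbf S$. Note that $an(P(\mathbf S))$ is disjoint from $\mathbf S$.

**Definition 1.** A node $E$ **covers** a pair of distinct nodes if both belong to $pa(E)\cup\{E\}$. For ancestral $\mathbf W$, the **moral graph** $\mathcal G^m(\mathbf W)$ is the undirected graph on $\mathbf W$ whose edges are the pairs covered by nodes of $\mathbf W$.

We use *d*-separation only through the following result (Lauritzen et al., 1990; for cyclic graphs see Spirtes, 1995, and Koster, 1996).

**Moralization criterion.** *For disjoint sets, $\mathbf X$ and $\mathbf Y$ are d-separated given $\mathbf Z$ in $\mathcal G$ iff $\mathbf Z$ separates them in $\mathcal G^m(an(\mathbf X\cup\mathbf Y\cup\mathbf Z))$.*

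Two graphs on the same nodes are *Markov equivalent* if they have the same *d*-separations.

### 2.2 Features of the CPAG

Two nodes are adjacent in the CPAG iff they are joined by an arc, or have a common child that is an ancestor of one of them. A triple $\langle A,B,C\rangle$ is a **virtual *v*-structure** if:

- in the CPAG, $B$ is adjacent to $A$ and $C$, and these two are not adjacent;
- $B$ is an ancestor of neither $A$ nor $C$;
- $B$ is not a descendant of a common child of $A$ and $C$.

By *the CPAG* we mean the output of Algorithm 2 of Claassen and Mooij (2023). It marks exactly the virtual *v*-structures with a dashed underline, as does the cyclic maximal ancestral graph (CMAG) from their Algorithm 1. We need no other property of these objects.

### 2.3 Hardness hypotheses

Vectors in $\{0,1\}^D$ are *orthogonal* if there is no coordinate at which all of them equal 1. Each list below consists of $n$ such vectors. Running times refer to the word RAM.

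**$k$-OV hypothesis** ($k\ge2$). Given $k$ lists, the problem is whether one can choose a vector from each so that they are orthogonal. For no $\delta>0$ can this be decided in time $n^{k-\delta}D^{O(1)}$. The case $k=2$ is the **OV hypothesis**.

**Alternating OV hypothesis of order $k$** ($k\ge1$). Given $2k+1$ lists, the problem is whether *every* choice from the first $k+1$ lists is made orthogonal by *some* choice from the last $k$. For no $\delta>0$ can this be decided in time $n^{2k+1-\delta}D^{O(1)}$.

The first family is standard (Gao et al., 2019). Order one of the second is the $\forall\forall\exists$-OV hypothesis of Bringmann and Chaudhury (2019). The higher orders are an extension that we introduce here, and are less tested.

We do not assume the Strong Exponential Time Hypothesis, whose refutation was announced recently (OpenAI, 2026). That removes one traditional argument for the hypotheses above, but to our knowledge none of them has been refuted. Our lower bounds are stated as reductions, which hold in either case.

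## 3 A joint perspective on Markov equivalence

The CET compares features extracted from each graph separately. We superimpose the graphs instead, as is done for equivalent acyclic and chain graphs by Frydenberg (1990) and Andersson et al. (1997).

Let $\mathcal U$ contain all arcs of $\mathcal G_1$ and $\mathcal G_2$. Subscripts $1$, $2$ and $\mathcal U$ indicate the graph in which a notion is taken.

**Definition 2.** A **block** is an SCC of $\mathcal U$. An SCC $\mathbf S$ of $\mathcal G_i$ is a **root** if no node of $P_i(\mathbf S)$ lies in the block containing $\mathbf S$.

**Theorem 1.** *$\mathcal G_1$ and $\mathcal G_2$ are Markov equivalent iff the following hold for $(i,j)=(1,2)$ and $(2,1)$.*

*(i) Every pair covered in $\mathcal G_i$ by a node $X$ is covered in $\mathcal G_j$ by a node of $an_{\mathcal U}(X)$.*

*(ii) For every non-root SCC $\mathbf S$ of $\mathcal G_i$, every pair in $P_i(\mathbf S)$ is covered in $\mathcal G_i$ by a node of $an_i(P_i(\mathbf S))$.*

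The two rules force a simple structure on each block.

**Lemma 1.** *Under rules (i) and (ii), each block $\mathbf K$ contains exactly one root $\mathbf R$ of $\mathcal G_i$. Moreover:*

*(a) $\mathbf K\subseteq de_i(\mathbf R)$;*

*(b) every node outside $\mathbf K$ with an arc of $\mathcal U$ into $\mathbf K$ belongs to $P_i(\mathbf R)$;*

*(c) $de_i(\mathbf R)=de_{\mathcal U}(\mathbf R)$.*

## 4 Establishing Markov equivalence at bounded degree

At degree $d$, a node lies in at most $d+1$ of the sets $pa(E)\cup\{E\}$, and each has at most $d+1$ elements. So a pair has at most $d+1$ covering nodes, and rule (ii) implies $|P_i(\mathbf S)|\le(d+1)^2$ for every non-root. For fixed $d$, only $O(N)$ pairs remain to be checked. The expensive part is deciding whether a covering node is an ancestor of the required set.

### 4.1 Degree three

At degree three, these ancestor tests can be replaced by comparisons of component labels.

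**Algorithm 1: Degree-Three Equivalence**

Compute the SCCs of $\mathcal G_1$, $\mathcal G_2$ and $\mathcal U$. Accept iff all of the following checks succeed, for both choices of $(i,j)$.

1. Each block contains exactly one root of $\mathcal G_i$, and each non-root has at most 16 outside parents.
2. For each non-root $\mathbf S$ of $\mathcal G_i$, each pair $\{A,C\}\subseteq P_i(\mathbf S)$ is covered in $\mathcal G_i$ by a node of $\mathbf R\cup SCC_i(A)\cup SCC_i(C)$. Here $\mathbf R$ is the root in the block of $\mathbf S$.
3. Each pair $\{A,C\}$ covered in $\mathcal G_i$ by a node $X$ is covered in $\mathcal G_j$ by a node in the block of $X$, of $A$, or of $C$.

**Theorem 2.** *For graphs of degree at most three, Algorithm 1 decides Markov equivalence in $O(N)$ time.*

### 4.2 Degree four

With one more arc per node, the ancestor tests become arbitrary.

**Definition 3.** An instance of **All-Connected** is a DAG $\mathcal H$ with a list of node pairs $(s,t)$. A pair is *connected* if $s\in an(t)$. The question is whether all listed pairs are connected. The *size* of the instance is its total number of nodes, arcs and pairs.

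We first normalize the instance. Give each pair a new private source with an arc into $s$, and a new private sink with an arc from $t$. Rename these two nodes $s$ and $t$. Then replace every other node by a directed path with one node per incident arc, attaching the incoming arcs first. This takes linear time and preserves which pairs are connected. Now $\mathcal H$ has degree at most three, and each $s$ and $t$ has degree one.

For every pair $(s,t)$, add new nodes $A,C$ with arcs $A\to s\leftarrow C$. We complete this graph in three ways, again with new nodes for every pair.

| Graph | New nodes | Further arcs | Degree at most |
|---|---|---|---|
| $\mathcal G_{\rm tri}$ | $X,Y,Z$ | $X\to Y\to Z\to X$, $\;t\to X$, $\;A\to Y$, $\;C\to Z$ | 3 |
| $\mathcal G_{\rm acy}$ | $Y,Z$ | $Y\to Z$, and all arcs from $\{A,C,t\}$ to $\{Y,Z\}$ | 4 |
| $\mathcal G_{\rm cyc}$ | $Y,Z$ | $Y\rightleftarrows Z$, $\;t\to Y$, $\;t\to Z$, $\;A\to Y$, $\;C\to Z$ | 4 |

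**Lemma 2.** *(a) In $\mathcal G_{\rm tri}$, the triple $\langle A,Y,C\rangle$ is a virtual v-structure iff its pair $(s,t)$ is not connected.*

*(b) $\mathcal G_{\rm acy}$ and $\mathcal G_{\rm cyc}$ are Markov equivalent iff all pairs are connected.*

This locates the problem exactly, without any hypothesis.

**Theorem 3.** *For each fixed $d\ge4$, the following problems reduce to one another in linear time:*

*(a) Markov equivalence of graphs of degree at most $d$;*

*(b) Markov equivalence of graphs of degree at most four, where one is a DAG and the only cycles of the other are disjoint two-cycles;*

*(c) All-Connected;*

*(d) deciding whether two DAGs have the same transitive closure.*

## 5 Lower bounds

It remains to build hard reachability instances. In the first construction, each listed pair has just one possible route. The route is long, and every short stretch of it tests a pair of vectors. Routes share their arcs, so there are polynomially more tests than arcs.

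**Lemma 3.** *From two lists of $n$ vectors in $\{0,1\}^D$ one can build, in time $O(n^{16/9}D)$, an instance in which all pairs are connected iff no vector of the first list is orthogonal to a vector of the second.*

In the second construction a route is a straight line. Its starting point selects the first $k+1$ vectors, and its direction selects the other $k$. A node stores only the current position and a few small counters. The bits of the selected vectors are recovered along the way by interpolation.

**Lemma 4.** *Fix $k\ge1$ and $\eta>0$. From $2k+1$ lists of $n$ vectors in $\{0,1\}^D$ one can build, in time $O(n^{k+1+\eta}D^{O(1)})$, a DAG with a listed pair for each choice from the first $k+1$ lists. That pair is connected iff some choice from the last $k$ lists makes all $2k+1$ vectors orthogonal.*

We can now state the lower bounds.

**Theorem 4.** *Suppose the virtual v-structures of every graph of degree at most three can be listed in time $O(N^\gamma)$. If $\gamma<2-\frac1{k+1}$, then the $(2k+1)$-OV hypothesis is false.*

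*Hence, if $k$-OV holds for all $k$, neither the CMAG nor the CPAG of such graphs can be computed in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*

**Theorem 5.** *Suppose Markov equivalence can be decided in time $O(N^\gamma)$ for the degree-four graphs of Theorem 3(b).*

*(a) If $\gamma<9/8$, then the OV hypothesis is false.*

*(b) If $\gamma<2-\frac1{k+1}$, then the alternating OV hypothesis of order $k$ is false.*

*In particular, $\forall\forall\exists$-OV implies $\gamma\ge3/2$, and alternating OV of all orders implies $\gamma\ge2$.*

## 6 Discussion

The quadratic cost of the CPAG arises already in its dashed underlines. At degree three these can encode hard reachability questions, yet two graphs can be compared without answering any of them. At degree four, one graph can supply a nearby common child where the other relies on a distant one, and the comparison then depends on the answers.

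Under the plain OV hypothesis we leave a gap between exponents $9/8$ and $2$ for the decision problem. There is an obstacle to closing it: both answers to an All-Connected instance of size $N$ have certificates that can be checked in $O(N^{3/2}\log N)$ time.

- For "no", name a pair that is not connected.
- For "yes", fix a path for each pair. Some $O(\sqrt N\log N)$ nodes meet all of these paths that have at least $\sqrt N$ nodes. Search forwards and backwards from those nodes, and spell out the shorter paths.

By the argument of Carmosino et al. (2016), a deterministic reduction from $k$-OV giving an exponent above $3/2$ would therefore certify the absence of orthogonal tuples polynomially faster than exhaustive search. We know of no such certificates, which is why Theorem 5(b) uses alternation.

Algorithm 1 also needs both graphs at once. Whether degree-three graphs have some other complete invariant, computable in linear time from a single graph, remains open.

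---

# Supplement: Proof details

We repeatedly use that a directed walk of $\mathcal U$ between two nodes of a block stays in that block. "Earlier" refers to a fixed topological order of the SCCs of $\mathcal G_i$.

## S1 Proof of Theorem 1

**Proof of Lemma 1.** Fix $i$ and $\mathbf K$. We first prove the following for each SCC $\mathbf S\subseteq\mathbf K$ of $\mathcal G_i$, by induction along the topological order:

> Exactly one root $\rho(\mathbf S)\subseteq\mathbf K$ lies in $an_i(\mathbf S)$, and $P_i(\mathbf S)\setminus\mathbf K\subseteq P_i(\rho(\mathbf S))$.

Write $\rho(X)$ for $\rho(SCC_i(X))$. A root has no ancestors in $\mathbf K$ outside itself, so the claim holds for roots.

If $\mathbf S$ is not a root, choose $Y\in P_i(\mathbf S)\cap\mathbf K$. For any other $A\in P_i(\mathbf S)$, rule (ii) gives a node $E\in an_i(P_i(\mathbf S))$ covering $\{A,Y\}$. This node descends from $Y$ and is an ancestor of $\mathbf S$. So it lies in $\mathbf K$, in an SCC earlier than $\mathbf S$, and $\rho(E)=\rho(Y)$ by induction.

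- If $A\in\mathbf K$, then likewise $\rho(A)=\rho(E)=\rho(Y)$.
- If $A\notin\mathbf K$, then $A$ is an outside parent of $SCC_i(E)$, and so $A\in P_i(\rho(Y))$.

Every root in $\mathbf K$ that reaches $\mathbf S$ does so through $P_i(\mathbf S)\cap\mathbf K$. This proves the claim, with $\rho(\mathbf S)=\rho(Y)$.

Now take an arc $A\to Y$ of $\mathcal U$ with $Y\in\mathbf K$. Some $E\in an_{\mathcal U}(Y)$ covers $\{A,Y\}$ in $\mathcal G_i$: take $E=Y$ if the arc is in $\mathcal G_i$, and use rule (i) otherwise. As $E$ descends from $Y$, we have $E\in\mathbf K$ and $\rho(E)=\rho(Y)$. The same two cases give $\rho(A)=\rho(Y)$ if $A\in\mathbf K$, and $A\in P_i(\rho(Y))$ otherwise. Since $\mathbf K$ is connected in $\mathcal U$, the map $\rho$ is constant on it. This proves uniqueness, (a) and (b).

For (c), follow a directed path of $\mathcal U$ from $\mathbf R$. Its first block lies in $de_i(\mathbf R)$ by (a). By (b), it enters each later block from a $\mathcal G_i$-parent of that block's root. So that block lies in $de_i(\mathbf R)$ as well, again by (a). ∎

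**Proof of Theorem 1.**

*Necessity of (i).* The set $\mathbf W=an_{\mathcal U}(X)$ is ancestral in both graphs. Two nodes $A,C\in\mathbf W$ are nonadjacent in $\mathcal G_i^m(\mathbf W)$ iff they are *d*-separated in $\mathcal G_i$ given $\mathbf W\setminus\{A,C\}$. Equivalence therefore gives $\mathcal G_1^m(\mathbf W)=\mathcal G_2^m(\mathbf W)$, which implies (i).

*Necessity of (ii).* Suppose the graphs are equivalent, but (ii) fails for $\mathbf S$ and $\{A,C\}$. Then $A$ and $C$ are *d*-separated given $\mathbf Z=an_i(P_i(\mathbf S))\setminus\{A,C\}$. Choose sets $\mathbf X\ni A$ and $\mathbf Y\ni C$ that are *d*-separated given $\mathbf Z$, with $\mathbf W=\mathbf X\cup\mathbf Y\cup\mathbf Z$ as large as possible.

In either graph, take the moral graph on $an(\mathbf W)$ and delete $\mathbf Z$. Add the connected components that meet $\mathbf X$ to $\mathbf X$, and all others to $\mathbf Y$. The enlarged sets are *d*-separated given $\mathbf Z$ in that graph, and hence in both. By maximality, $\mathbf W$ is ancestral in both graphs, and so in $\mathcal U$.

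Since $\mathbf S$ is not a root, $P_i(\mathbf S)\subseteq\mathbf W$ meets the block of $\mathbf S$. Thus $\mathbf S\subseteq\mathbf W$. But $\mathbf S$ is disjoint from $\mathbf Z$ and connects $A$ to $C$ in $\mathcal G_i^m(\mathbf W)$, a contradiction.

*Sufficiency.* Let $\mathbf X$ and $\mathbf Y$ be *d*-separated given $\mathbf Z$ in $\mathcal G_1$. Put $\mathbf W=an_1(\mathbf X\cup\mathbf Y\cup\mathbf Z)$ and $\mathbf W^+=an_{\mathcal U}(\mathbf W)$. The difference $\mathbf W^+\setminus\mathbf W$ is a union of SCCs of $\mathcal G_1$. By Lemma 1(c), none of them is a root.

Add these SCCs to $\mathbf W$ in topological order, so that the current set stays ancestral in $\mathcal G_1$. When $\mathbf S$ is added, $P_1(\mathbf S)$ is already a clique of the moral graph by (ii), and all new edges lie within $\mathbf S\cup P_1(\mathbf S)$. Any excursion of a path through $\mathbf S$ can therefore be replaced by an old edge. So $\mathbf Z$ continues to separate $\mathbf X$ from $\mathbf Y$.

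The separation thus holds in $\mathcal G_1^m(\mathbf W^+)$. By (i), this graph contains $\mathcal G_2^m(\mathbf W^+)$, and hence $\mathcal G_2^m(an_2(\mathbf X\cup\mathbf Y\cup\mathbf Z))$. So the *d*-separation holds in $\mathcal G_2$. The other direction is symmetric. ∎

## S2 Proof of Theorem 2

*Running time.* The components (Tarjan, 1972) and their outside parents are found in $O(N)$ time. If check 1 succeeds, the other checks involve $O(N)$ pairs. Each pair has at most four candidate covering nodes, and each candidate is tested in constant time.

*Acceptance implies equivalence.* Check 3 implies rule (i), because the three blocks lie in $an_{\mathcal U}(X)$. Next, following outside parents backwards within the block, starting from a non-root $\mathbf S$, must end at a root. By check 1 that root is $\mathbf R$, so $\mathbf R\subseteq an_i(P_i(\mathbf S))$. Hence check 2 implies rule (ii).

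*Equivalence implies acceptance.* Assume rules (i) and (ii). Check 1 follows from Lemma 1 and the count at the start of section 4.

**Check 2.** We work in $\mathcal G_i$. Let $\mathbf K$ be the block of $\mathbf S$.

*Case 1: one of the two nodes, say $C$, lies in $\mathbf K$.* Choose a covering node $E\in an_i(P_i(\mathbf S))$ whose SCC is earliest. It descends from $C$, so $E\in\mathbf K$. If $SCC_i(E)$ contained neither $A$ nor $C$, it would be a non-root with both as outside parents, and rule (ii) would give an earlier covering node. So $E\in SCC_i(A)\cup SCC_i(C)$, as required. If moreover $A\notin\mathbf K$, then $E\in SCC_i(C)$ and $A\to E$.

*Case 2: $A,C\notin\mathbf K$.* The desired conclusion depends only on $A$, $C$ and $\mathbf R$. We may therefore assume that $\mathbf S$ is the earliest non-root in $\mathbf K$ with both as outside parents.

Choose $Y\in P_i(\mathbf S)\cap\mathbf K$. By Case 1, there are nodes $E_A,E_C\in SCC_i(Y)$ that cover $\{A,Y\}$ and $\{C,Y\}$, with $A\to E_A$ and $C\to E_C$. The choice of $\mathbf S$ then forces $SCC_i(Y)=\mathbf R$.

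If $\mathbf R=\{Y\}$, then $E_A=E_C=Y$. Otherwise $Y$ has an arc from $\mathbf R$, an arc into $\mathbf R$ and an arc into $\mathbf S$, and by the degree bound no others. Then neither $E_A$ nor $E_C$ is $Y$, so both equal the only child of $Y$ in $\mathbf R$. In both cases a node of $\mathbf R$ covers $\{A,C\}$.

**Check 3.** Let $X$ cover $\{A,C\}$ in $\mathcal G_i$, and let $\mathbf K$ be the block of $X$. Rule (i) gives a node $E\in an_{\mathcal U}(X)$ covering the pair in $\mathcal G_j$. This node descends from both $A$ and $C$.

*Case 1: $A$ or $C$ lies in $\mathbf K$.* Then $E\in\mathbf K$.

In the remaining cases, $A$ and $C$ are parents of $X$ outside $\mathbf K$. A cycle through $X$ would need two more arcs at $X$, so $\{X\}$ is an SCC of $\mathcal G_i$.

*Case 2: $\{X\}$ is a root and $X$ has a child in $\mathcal G_i$.* Then $P_i(\{X\})=\{A,C\}$. By Lemma 1(b), either $E\in\mathbf K$, or $E$ is an ancestor of $A$ or $C$ in $\mathcal U$. In the latter case $E$ lies in the block of that node.

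*Case 3: $\{X\}$ is a root and $X$ has no child in $\mathcal G_i$.* Lemma 1(a) gives $\mathbf K=\{X\}$. By Lemma 1(b) applied to $\mathcal G_j$, the node $X$ covers $\{A,C\}$ there too.

*Case 4: $\{X\}$ is not a root.* Check 2 gives a node $X'\in\mathbf R\cup SCC_i(A)\cup SCC_i(C)$ covering $\{A,C\}$ in $\mathcal G_i$. One of Cases 1–3 applies to $X'$. The block of $X'$ is that of $X$, $A$ or $C$, so the conclusion for $X'$ gives the conclusion for $X$. ∎

## S3 Proof of Theorem 3

**Proof of Lemma 2.** In all three graphs, and in the union of the last two, $s$ is an ancestor of its own node $Y$ iff $(s,t)$ is connected in $\mathcal H$.

(a) The nodes $A$ and $C$ have no parents. So they are not adjacent in the CPAG, and $Y$ is an ancestor of neither. The node $Y$ is adjacent to $A$ by an arc. It is adjacent to $C$ through their common child $Z$, which is an ancestor of $Y$. The only common child of $A$ and $C$ is $s$. Hence the triple is a virtual *v*-structure iff $Y\notin de(s)$.

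(b) We apply Theorem 1. The blocks are the sets $\{Y,Z\}$ and singletons. The only non-roots are the SCCs $\{Z\}$ of $\mathcal G_{\rm acy}$. Their outside parents are $\{A,C,t,Y\}$, and $Y$ covers every pair of these. So rule (ii) always holds.

Nodes other than the $Y$ and $Z$ have the same parents in both graphs. In $\mathcal G_{\rm acy}$, the nodes $Y,Z$ together cover exactly the pairs in $\{A,C,t,Y,Z\}$. In $\mathcal G_{\rm cyc}$ they cover the same pairs except $\{A,C\}$, which only $s$ covers. So rule (i) holds iff $s\in an_{\mathcal U}(Y)$ for every listed pair. ∎

**Proof of Theorem 3.** Problem (b) is a special case of (a), and Lemma 2(b) reduces (c) to (b).

To reduce (a) to (c), compute the components, and answer "no" if a non-root has more than $(d+1)^2$ outside parents. Theorem 1 now consists of $O(N)$ requirements. Each says that some node in a bounded set of covering nodes reaches some node in a bounded target set, in $\mathcal U$, $\mathcal G_1$ or $\mathcal G_2$.

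Take the disjoint union of these three graphs. For each requirement, add a source with arcs to its covering nodes and a sink with arcs from its targets, and list the two as a pair. Contracting the SCCs gives an equivalent All-Connected instance of size $O(N)$.

To reduce (c) to (d), order $\mathcal H$ topologically and answer "no" if some $t$ precedes its $s$. Otherwise compare $\mathcal H$ with the DAG obtained by adding the arc $s\to t$ for each pair with $s\ne t$.

To reduce (d) to (c), take the disjoint union of the two DAGs, and list each arc of either as a pair in the other. ∎

## S4 Proofs of Theorems 4 and 5

Write $[h]=\{0,\dots,h-1\}$. Both constructions use the following form of Behrend's observation.

**Lemma 5.** *If $v^1,\dots,v^L,v\in\mathbb Z^m$ satisfy $\sum_r v^r=Lv$ and $\sum_r\|v^r\|^2=L\|v\|^2$, then $v^r=v$ for all $r$.*

**Proof.** We have $\sum_r\|v^r-v\|^2=L\|v\|^2-2L\|v\|^2+L\|v\|^2=0$. ∎

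**Proof of Lemma 3.** By repeating vectors we may assume that $n=h^9$. Put $L=h^2$.

*Routes.* Form a layered graph for $L$ rounds of three steps each. A node consists of its layer, a position $p\in\mathbb Z^3$ with all $|p_j|\le2h^3$, and an integer $e$ with $|e|\le6h^4$. In step $j\in\{1,2,3\}$ of a round, there is an arc for each *speed* $u\in[h]$. It adds $u$ to $p_j$ and $u^2$ to $e$, provided the result is in range. The graph has $O(h^{2+9+4})=O(h^{15})$ nodes and $O(h^{16})$ arcs.

For each $(p,e)$ with all $|p_j|\le h^3$ and $|e|\le3h^4$, and each $v\in[h]^3$, list the pair
$$
s=(p,e)\ \text{in the first layer},\qquad t=(p+Lv,\;e+L\|v\|^2)\ \text{in the last layer}.
$$
There are $O(h^{9+4+3})=O(h^{16})$ pairs. Using the speeds $v$ in every round stays in range and leads from $s$ to $t$. By Lemma 5, no other path does. Call this path the *route* of the pair.

*Labels.* Number the rounds $r=r_1h+r_0$, with $r_0,r_1\in[h]$.

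- Label a step-1 arc of speed $u$ that ends at $(p,e)$ with the vector of the first list indexed by
$$(r_1,\;u,\;p_2\bmod h^3,\;e\bmod h^4).$$
- Label a step-3 arc of speed $u$ that starts at $(p,e)$ with the vector of the second list indexed by
$$(r_0,\;u,\;p_1\bmod h^3,\;p_3\bmod h^3,\;p_2\bmod h).$$

Each index ranges over exactly $h^9$ values.

We claim that any two vectors, one from each list, occur together in some round of some route. Their indices prescribe the round $r$, the speeds $v_1$ and $v_3$, and a state $(p,e)\in[h^3]^3\times[h^4]$ after step 1. Here we use that step 2 leaves $p_1$ and $p_3$ unchanged. The last entry of the second index prescribes $(p_2+v_2)\bmod h$, and hence $v_2\in[h]$.

Now go backwards from this state to the first layer with speeds $v$. Each $p_j$ decreases by at most $Lh=h^3$, and $e$ by at most $3Lh^2=3h^4$. We therefore arrive at the start of a listed pair whose route has speeds $v$. This proves the claim.

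*Tests.* Replace each node in the two inner layers of a round by $D$ copies, one for each coordinate $c$.

- A step-1 arc with label $a$ now leads to the copies with $a_c=1$.
- A step-2 arc preserves $c$.
- A step-3 arc with label $b$ leaves from the copies with $b_c=1$.

Every path in the new DAG projects to a path in the old one. A round of a route can be traversed iff its two labels have a common 1. So all pairs are connected iff no two vectors, one from each list, are orthogonal. The size and the construction time are $O(h^{16}D)=O(n^{16/9}D)$. ∎

**Proof of Lemma 4.** Let $m$ be a constant, chosen at the end. Put
$$h=\lceil n^{1/m}\rceil,\qquad \ell=mh,\qquad L=D\ell .$$
Index each list by $[h]^m$, repeating vectors where needed. Call the lists $\mathcal A_1,\dots,\mathcal A_{k+1}$ and $\mathcal B_1,\dots,\mathcal B_k$. By Bertrand's postulate there are distinct primes $q_1,\dots,q_{k+1}$ in $(\ell,2^{k+1}\ell]$. The lists $\mathcal A_i$ and $\mathcal B_i$ both use the prime $q_i$.

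*Encoding the choices.* Let
$$
\begin{aligned}
I&=\{x\in[q_1\cdots q_{k+1}] : x\bmod q_i\in[h]\text{ for all }i\le k+1\},\\
J&=\{u\in[q_1\cdots q_k] : u\bmod q_i\in[h]\text{ for all }i\le k\}.
\end{aligned}
$$
A point $x\in I^m$ selects from $\mathcal A_i$ the vector with index $x\bmod q_i$. A direction $v\in J^m$ selects from $\mathcal B_i$ the vector with index $v\bmod q_i$. By the Chinese remainder theorem, every choice from the $\mathcal A_i$ is selected by some $x$, and every choice from the $\mathcal B_i$ by some $v$.

*Reading bits along a line.* Divide the rounds $1,\dots,L$ into $D$ *phases* of $\ell$ consecutive rounds. For each list, with prime $q$, we construct tables $\varphi_r:\mathbb F_q^m\to\mathbb F_q$ such that, for all $x\in I^m$, all $v\in J^m$ and every phase $c$,
$$
\sum_{r\in\text{phase }c}\varphi_r(x+rv)=\text{bit $c$ of the vector selected from this list}. \tag{1}
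$$

Let $f(z)=\sum_\alpha f_\alpha z^\alpha$ be the polynomial over $\mathbb F_q$, of degree below $h$ in each variable, whose value at $z\in[h]^m$ is bit $c$ of the vector with index $z$. Its total degree is at most $\ell-1$. The $\ell$ rounds of phase $c$ are distinct modulo $q$. In the products below, $r'$ ranges over the rounds of that phase other than $r$.

For a list $\mathcal A_i$ we need $f(x)$. This is the constant term of $r\mapsto f(x+rv)$, a polynomial of degree at most $\ell-1$. By Lagrange interpolation, (1) holds with
$$
\varphi_r(z)=f(z)\prod_{r'}\frac{-r'}{r-r'} .
$$

For a list $\mathcal B_i$ we need $f(v)$. Put $F(z,r)=\sum_\alpha f_\alpha z^\alpha r^{\ell-1-|\alpha|}$. The polynomial $r\mapsto F(x+rv,r)$ has degree at most $\ell-1$, and its coefficient of $r^{\ell-1}$ is $f(v)$. Taking that coefficient in the Lagrange formula shows that (1) holds with
$$
\varphi_r(z)=F(z,r)\prod_{r'}\frac1{r-r'} .
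$$

Interpolating and evaluating one variable at a time produces all tables in time $O(Dh^{m+O(1)})$.

*The DAG.* There are $L+1$ rounds of $m$ steps each. A node consists of:

- its layer;
- a position $p\in\mathbb Z^m$ with $0\le p_j\le q_1\cdots q_{k+1}+Lq_1\cdots q_k$;
- an integer $e$ with $0\le e\le mL(q_1\cdots q_k)^2$;
- one accumulator for each list, with values in the field of that list.

In step $j$ of a round $r\le L$, there is an arc for each $u\in J$, which adds $u$ to $p_j$ and $u^2$ to $e$. The last step of the round also adds $\varphi_r(p)$ to each accumulator, using the new position and the table of that list. If this step ends a phase, the arc exists only when some accumulator is then zero, and it resets all accumulators to zero.

In step $j$ of round $L+1$, there is an arc for each $u\in J$, which subtracts $Lu$ from $p_j$ and $Lu^2$ from $e$. Throughout, arcs that would leave the stated ranges are omitted.

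For $x\in I^m$, let $s_x$ and $t_x$ be the nodes in the first and last layer that have position $x$, with $e$ and all accumulators zero. List the pairs $(s_x,t_x)$.

*Correctness.* Take a path from $s_x$ to $t_x$. Let $v^1,\dots,v^L\in J^m$ be its choices in the first $L$ rounds, and $v$ its choice in the last round. Since $p$ and $e$ return to their initial values, Lemma 5 gives $v^r=v$ for all $r$. So the position after round $r\le L$ is $x+rv$.

By (1), at the end of phase $c$ the accumulators hold bit $c$ of the $2k+1$ vectors selected by $x$ and $v$. One of these bits is zero for every $c$, so the vectors are orthogonal.

Conversely, suppose $x$ and $v$ select orthogonal vectors. Choosing $v$ in every round stays in range, passes the test at the end of every phase, and leads from $s_x$ to $t_x$.

*Size.* Each coordinate of $p$ takes $O(Dh^{k+1})$ values, and $h^m=O(n)$. So there are $O(D^mn^{k+1})$ positions. The remaining factors in the number of arcs are:

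- $O(Dh)$ layers;
- $O(Dh^{2k+1})$ values of $e$;
- $O(h^{2k+1})$ values of the accumulators;
- $h^k$ outgoing arcs per node.

The total is $O\big(D^{m+2}\,n^{k+1+(5k+3)/m}\big)$. Given the tables, each arc takes a constant number of arithmetic operations. Choosing $m$ large enough in terms of $k$ and $\eta$ proves the lemma. ∎

In the last two proofs we may assume that $\gamma\ge1$.

**Proof of Theorem 4.** Since $\gamma<(2k+1)/(k+1)$, there is an $\eta>0$ with $\gamma(k+1+\eta)<2k+1$. Given $2k+1$ lists, apply Lemma 4 and build $\mathcal G_{\rm tri}$. By Lemma 2(a), its virtual *v*-structures show which pairs are connected. An orthogonal tuple exists iff at least one pair is. The total time is $O(n^{\gamma(k+1+\eta)}D^{O(1)})$, which refutes the $(2k+1)$-OV hypothesis.

Finally, every $\gamma<2$ satisfies $\gamma<2-\frac1{k+1}$ for some $k$, and both the CMAG and the CPAG display all virtual *v*-structures. ∎

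**Proof of Theorem 5.** By Theorem 3, All-Connected instances of size $M$ can be decided in time $O(M^\gamma)$.

(a) Lemma 3 then solves OV in time $O(n^{16\gamma/9}D^\gamma)$. If $\gamma<9/8$, the exponent of $n$ is below 2.

(b) In the instance of Lemma 4, all pairs are connected iff the alternating problem of order $k$ has answer "yes". With $\eta$ chosen as in the previous proof, this is decided in time $O(n^{\gamma(k+1+\eta)}D^{O(1)})$, where the exponent of $n$ is below $2k+1$. ∎
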